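# Sequential dynamics of the Ising ferromagnet on regular trees: any initial bias selects the ordered phase at all $0<T<T_c$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behaviour of continuous-time heat-bath dynamics for the Ising ferromagnet with uniform bonds on the regular tree of connectivity $c\ge3$, which is the infinite-size limit of the dynamics on regular random graphs. In zero field and at every temperature $0<T<T_c$, independent initial spins with any positive magnetization converge in law to the plus phase. This establishes, for the homogeneous tree, the behaviour conjectured by Caputo and Martinelli. More generally, inside the coexistence region a single threshold in the initial magnetization separates the basins of the two replica symmetric phases. The main step is to show that a glassy Gibbs state reachable from independent spins is always linearly unstable. We obtain no rate of convergence.

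## 1. Introduction

The dynamics of finitely connected spin systems is described, for infinite system size, by exact equations for single-spin path probabilities. These were derived by Hatchett et al. [1] for parallel updates on Poissonian graphs, and extended to general degree distributions in [2]. Their memory grows with time, and their long-time solution has remained out of reach. For the symmetrically connected ferromagnet, [1] gave numerical evidence that the dynamics relaxes to the replica symmetric (RS) equilibrium state. Approximate closures for sequential updates were developed in [3].

Such relaxation is far from obvious. At low temperature a ferromagnet on a random graph has many glassy states of small magnetization, and the zero-temperature dynamics can be trapped [4,5,6]. Caputo and Martinelli [7] proved convergence to the plus phase on trees when the initial bias is large, or when connectivity and inverse temperature are large in terms of the bias. They conjectured that in zero field every positive bias suffices ([7], section 1.4, stated for rooted trees). Recent results on ordering and mixing within a phase on regular random graphs [8,9] also start from sufficiently magnetized states.

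In this paper we remove the restrictions on bias, connectivity and positive temperature. We treat sequential updates, fixed connectivity and uniform bonds, so the parallel Poissonian model of [1] itself is not covered.

The argument has two parts. We first show that if all limit points of the dynamics are linearly unstable, then the response to the initial magnetization grows exponentially. Since the magnetization is bounded and monotone in its initial value, this happens only for a null set of initial values. We then show that the only stable Gibbs states which the dynamics can approach are the two RS phases.

Several ideas are borrowed. Section 3 combines Holley's free energy argument [10], a discrete version of the Helffer–Sjöstrand operator [11], and Picone's inequality. Interpolation between correlated runs of a local algorithm is due to Gamarnik and Sudan [12]. The principle that such algorithms cannot select stable glassy states is known in physics as marginal stability [13], and has rigorous forms for spin glass optimization [14]. Our splitting of paths into inward and outward parts follows Haagerup [15], and the counting in Appendix A is of Burton–Keane type [16].

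## 2. Model definitions

Spins $\sigma_i\in\{-1,1\}$ live on the infinite $c$-regular tree, with $c\ge3$ and a reference site $o$. We write $\sigma^i$ for $\sigma$ with spin $i$ flipped, $\sigma^{i\pm}$ for $\sigma$ with spin $i$ set to $\pm1$, and $\nabla_if=f(\sigma^{i+})-f(\sigma^{i-})$. For $0<\beta<\infty$ and a field $\theta$, the generator is

$$\mathcal L=\sum_i\mathcal L_i,\qquad \mathcal L_if=w_i\,[f(\sigma^i)-f(\sigma)],\qquad w_i=\tfrac12\Big[1-\sigma_i\tanh\beta\Big(\theta+\sum_{j\sim i}\sigma_j\Big)\Big].$$

Thus $\mathcal L_i=E_i-1$, where $E_\Lambda$ denotes the Gibbs average over the spins in a finite set $\Lambda$, given all others. Let $P_t=e^{t\mathcal L}$. The initial spins are independent with mean $m_0$. The law at time $t$ is $\mu_t$, with averages $\langle\cdot\rangle_t$ and magnetization $m(t)$. It is also the local limit of the same dynamics on a $c$-regular random graph with $N\to\infty$ sites.

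We use three standard properties [17]. The semigroup preserves increasing functions, and it is reversible for every Gibbs state. Also, $|\nabla_jP_tf|\le C(Ct)^n/n!$ when the local function $f$ is supported at distance $n$ from $j$. This last bound justifies the infinite sums and time derivatives below.

Put $\tau=\tanh\beta<1$ and $F(x)=\operatorname{artanh}(\tau\tanh x)$, so that $0<F'\le\tau$. The RS equation is

$$H=\beta\theta+(c-1)F(H).\tag{1}$$

We assume throughout that it has three solutions $H^-<H^*<H^+$. For $\theta=0$ this means $(c-1)\tau>1$, that is $T<T_c$. The middle solution has $(c-1)F'(H^*)>1$. The outer ones give the phases $\mu^\pm$, which are the limits of the dynamics from $m_0=\pm1$.

**Theorem 1.** *There is $m_c\in[-1,1]$, depending on $c,\beta,\theta$, such that $\mu_t\to\mu^+$ weakly if $m_0>m_c$, and $\mu_t\to\mu^-$ weakly if $m_0<m_c$. For $\theta=0$ one has $m_c=0$.*

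All families of variables indexed by sites or edges will be equivariant under tree automorphisms. We can therefore use *mass transport*: $\sum_j\langle\Phi(o,j)\rangle=\sum_j\langle\Phi(j,o)\rangle$. We attach auxiliary independent uniform labels $\xi_i\in[0,1]$ to the sites, and include them in all averages. A *factor of i.i.d.* is an equivariant measurable function of independent, identically distributed site variables.

Call a spin law *accessible* if it is a weak limit of laws of the following kind. Each site carries finitely many independent fair bits, and $\sigma_i$ is an increasing equivariant function of the bits within a fixed distance of $i$.

Every $\mu_t$ is accessible. Indeed, the dynamics is a superposition of the moves "become $+$ if at least $k$ neighbours are $+$" and their mirror images. Discretize time, let biased bits switch the upward moves on and the downward moves off, and approximate biased bits by increasing functions of fair ones.

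For square-integrable factors of i.i.d., site variables $Y_i$ and directed-edge variables $Y_e,Y'_e$ obey [18,19]

$$|{\rm corr}(Y_i,Y_j)|\le\frac{2\sqrt{c-1}}c<1\quad(i\sim j),\qquad |{\rm corr}(Y_e,Y'_{e'})|\le\frac{C(n+1)}{(c-1)^{n/2}},\tag{2}$$

where $n$ is the distance between $e$ and $e'$. By local approximation, (2) also holds for square-integrable functions of $(\sigma,\xi)$ whenever $\sigma$ is accessible.

**Lemma 1.** *Let $\epsilon(t)$ be the total variation distance between $\mu_t$ and $\mu_tE_o$. Then $\int_0^\infty\epsilon^2dt<\infty$. The set $\Omega$ of limit points of $\mu_t$ is compact and connected, and consists of accessible Gibbs states.*

*Proof.* On a finite $c$-regular graph, the relative entropy of the law $\nu_t$ with respect to equilibrium starts below $CN$. By convexity it decreases at rate at least $\sum_i{\rm KL}(\nu_t\|\nu_tE_i)$. Apply Pinsker's inequality to marginals on balls, and send first the girth and then the radius to infinity. This gives the integral bound.

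For local $f$, the function $\langle\mathcal L_of\rangle_t$ is therefore square-integrable in $t$. It is also Lipschitz, so it tends to zero and all limit points are Gibbs. The limit set of a continuous trajectory in a compact metric space is compact and connected. ∎

## 3. Response to the initial magnetization

### 3.1. The response operator

For neighbours $i,j$, let $\pi(\sigma)$ be the Gibbs probability of $(\sigma_i,\sigma_j)$ given the other spins, and put $k=\pi w_iw_j$. By detailed balance $\pi w_i$ does not depend on $\sigma_i$, while $w_j$ is strictly smaller when $\sigma_i=\sigma_j$. The same holds with $i,j$ exchanged. So, with the other spins fixed, both aligned values of $k$ lie strictly below both anti-aligned values. Let $\gamma$ be the midpoint of the gap, and define

$$q_{ij}=\frac{\gamma}{\pi w_i},\qquad q^\pm_{ij}=\frac{|k(\sigma^{i\pm})-\gamma|}{\pi w_i}.$$

For distinct non-adjacent sites put $q_{ij}=w_j$. All these coefficients lie between two positive constants. For families $\psi$ such that $\psi_i$ does not depend on $\sigma_i$, set

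$$(\mathcal A\psi)_i=-\psi_i+\sum_{j\ne i}q_{ij}[\psi_i(\sigma^j)-\psi_i(\sigma)]+\sum_{j\sim i}\sum_\pm q^\pm_{ij}\,\psi_j(\sigma^{i\pm}).\tag{3}$$

The terms of (3) belonging to a neighbour $j$ add up to

$$\nabla_i(-\sigma_jw_j\psi_j)+q_{ij}\sigma_j(\nabla_i\psi_j-\nabla_j\psi_i).$$

The last bracket vanishes for gradients, and $\mathcal L_jf=-\sigma_jw_j\nabla_jf$. Hence

$$\nabla\mathcal L=\mathcal A\nabla.\tag{4}$$

Let $D_i=w_i(\sigma)w_i(\sigma^i)$. Whenever $(\sigma_i,\sigma_j)$ has its Gibbs conditional law,

$$\langle D_iq_{ij}\Psi(\sigma)\rangle=\langle D_iq_{ij}\Psi(\sigma^j)\rangle,\qquad \Big\langle D_i\sum_\pm q^\pm_{ij}\Phi(\sigma^{i\pm})\Big\rangle=\Big\langle\frac{|k-\gamma|}\pi\,\Phi\Big\rangle.\tag{5}$$

In the first identity $\Psi$ does not depend on $\sigma_i$. In the second $i\sim j$, and the weight on the right is symmetric in $i,j$.

A *test field* is a bounded equivariant family $\psi_i(\sigma,\xi)$, where $\psi_i$ depends on finitely many spins other than $\sigma_i$. We call an invariant Gibbs state $\mu$ *stable* if

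$$Q_\mu(\psi):=\langle D_o\psi_o(\mathcal A\psi)_o\rangle_\mu\le0\quad\text{for all test fields }\psi.$$

The off-diagonal coefficients in (3) are positive, so $Q_\mu(|\psi|)\ge Q_\mu(\psi)$. After adding a small constant, any instability is thus witnessed by a test field with a positive lower bound.

**Lemma 2.** *Let $\psi$ be a test field with a positive lower bound. Let $\Lambda$ be a ball around $o$ containing all spins on which $D_o$ and $\psi_o$ depend, and let $\mathcal A_\Lambda$ be (3) with its first sum restricted to $\Lambda$. Then, uniformly over positive equivariant families $g$ with $g_i$ independent of $\sigma_i$,*

$$\langle D_o\psi_o^2\,(\mathcal A_\Lambda g)_o/g_o\rangle_s\ge Q_{\mu_s}(\psi)-C\epsilon(s).$$

*Proof.* The diagonal terms on the two sides agree. Each of the finitely many off-diagonal terms on the left contains a ratio $z$ of two values of $g$. We lower it to $\min(z,M)$, with $M=2(\sup\psi/\inf\psi)^2$.

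All terms are now bounded. In the term for $j$ we replace $\mu_s$ by $\mu_sE_{\{o,j\}}$. This costs at most $C\epsilon(s)$, since alternate updates of two spins converge at a uniform geometric rate. Symmetrize using (5) and, for the last sum in (3), an automorphism exchanging $o$ and $j$. The claim then follows from

$$\psi^2\min(z,M)+\psi'^2\min(z^{-1},M)\ge2\psi\psi'.\qquad∎$$

### 3.2. Exponential growth

**Proposition 1.** *If no state in $\Omega$ is stable, then $\partial m(t)/\partial m_0\ge e^{\kappa t}$ for some $\kappa>0$ and all large $t$.*

*Proof.* By compactness there are finitely many test fields $\psi^n$, with positive lower bounds, such that $\max_nQ_{\mu_s}(\psi^n)$ is bounded below by a positive constant for large $s$. Put

$$W_s=\sum_n\alpha_n(s)D_o(\psi^n_o)^2,\qquad \alpha_n(s)\propto\eta+[Q_{\mu_s}(\psi^n)]_+,$$

normalized by $\langle W_s\rangle_s=1$. For small $\eta>0$ there is $\kappa>0$ with $\sum_n\alpha_nQ_{\mu_s}(\psi^n)\ge2\kappa$ for large $s$. Moreover $W_s\le C$ and $|\partial_sW_s|\le C\epsilon(s)$, since local averages move at speed $O(\epsilon)$. Choose one ball $\Lambda$ serving all the $\psi^n$.

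Fix $t$. For $0\le s\le t$ define

$$g_i(s)=\sum_j\nabla_iP_{t-s}\sigma_j,\qquad \ell(s)=\langle\log g_o(s)\rangle_s,\qquad G=\log g_o-\ell.$$

Then $2e^{-t}\le g\le2e^{Ct}$ and $g(t)=2$. By (4), $\partial_sg=-\mathcal Ag$. By mass transport, $\langle g_o(0)\rangle_0=2\,\partial m(t)/\partial m_0$.

We first control the fluctuations of $\log g$. Put $\Delta_j=\log[g_o(\sigma^j)/g_o(\sigma)]$ and

$$J(s)=\Big\langle\sum_{j\in\Lambda}e^{\Delta_j}+\sum_{j\sim o}g_j/g_o\Big\rangle_s\ge1.$$

In $\ell'=\langle\mathcal L\log g_o-(\mathcal Ag)_o/g_o\rangle_s$, each non-neighbour of $o$ contributes $w_j(\Delta_j+1-e^{\Delta_j})\le0$. For $j\in\Lambda$ we absorb the term linear in $\Delta_j$ into half of the exponential one. This gives $\ell'\le C-J/C$, and hence $\int_0^tJ\,ds\le Ct$.

The first bound in (2) gives $\langle G^2\rangle_s\le C\langle\log^2(g_j/g_o)\rangle_s$ for $j\sim o$. Since $\log(g_j/g_o)$ has a symmetric law and $x_+^4\le Ce^x$,

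$$\langle G^2\rangle_s+\sum_{j\in\Lambda}\langle(\Delta_j)_+^2\rangle_s\le CJ^{1/2}.\tag{6}$$

Now let $Z(s)=\langle W_s\log g_o(s)\rangle_s$. Sites outside $\Lambda$ again contribute non-positively to the derivative. Because $\langle W_s\rangle_s\equiv1$, we may replace $\log g_o$ by $G$ in the remaining terms:

$$Z'\le\langle G\,\partial_sW_s\rangle_s+\sum_{j\in\Lambda}\langle\mathcal L_j(W_sG)\rangle_s-\langle W_s(\mathcal A_\Lambda g)_o/g_o\rangle_s.$$

Truncate $G$ at $\pm M$, and use $G_+(\sigma^j)\le|G|+(\Delta_j)_+$ together with (6). Each middle term is then at most $CM\epsilon+CJ^{1/2}/M$. Taking $M=\epsilon^{-1/2}$ and applying Lemma 2, we obtain

$$Z'\le C(\epsilon J)^{1/2}-\sum_n\alpha_nQ_{\mu_s}(\psi^n).$$

By Lemma 1 and Cauchy–Schwarz, the first term integrates to $O(t^{3/4})$. As $Z(t)=\log2$, we find $Z(0)\ge2\kappa t-o(t)$. Finally, Jensen's inequality gives $Z(0)\le C+\log\langle g_o(0)\rangle_0$. ∎

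## 4. Stable stationary states

**Theorem 2.** *An accessible stable Gibbs state is either $\mu^+$ or $\mu^-$.*

Throughout this section $\mu$ is such a state.

### 4.1. The susceptibility with pinned spins

Let $U=\{i:\xi_i<p\}$, with $0<p<1$. Let ${\rm Cov}^p$ be the covariance conditional on $U$ and on all spins in $U$ or outside the ball of radius $R$, in the limit $R\to\infty$. The limit exists by backward martingale convergence, and does not depend on the centre of the ball.

**Lemma 3.** $\sum_j\langle{\rm Cov}^p(\sigma_o,\sigma_j)\rangle<\infty$.

*Proof.* Let $\Lambda_i$ consist of $i$ and the sites outside $U$ within distance $R$ of $i$. Define

$$f_i=1_{i\in U}(\sigma_i-E_{\Lambda_i}\sigma_i),\qquad V(t)=\sum_j\langle f_oP_tf_j\rangle,\qquad \psi^t_i=\sum_j\nabla_iP_tf_j,$$

and write $\|\psi\|^2=\langle D_o\psi_o^2\rangle$. By freezing distant spins, $\psi^t$ is a limit of test fields in the norm $\sup|\psi_o|+\sum_j\sup|\nabla_j\psi_o|$, in which $Q_\mu$ is continuous. So $\partial_t\|\psi^t\|^2=2Q_\mu(\psi^t)\le0$.

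The Dirichlet form is $-\langle f\mathcal Lf'\rangle=\sum_i\langle D_i\nabla_if\nabla_if'\rangle$. Reversibility and mass transport therefore give $V'(t)=-\|\psi^{t/2}\|^2$.

Since $E_{\Lambda_o}f_o=0$, we can write $f_o=-\sum_{i\in\Lambda_o}\mathcal L_ih$ with $h$ bounded and local. It follows that $|V(t)|\le C_R\|\psi^t\|$. Thus $V$ is bounded, so the non-increasing function $\|\psi^t\|^2$ is integrable and tends to zero. Consequently $V$ decreases to zero, and $V(0)\ge0$.

Now suppose $o,j\in U$ with $j\ne o$. Then $j\notin\Lambda_o$, so

$$E_{\Lambda_o}(f_of_j)=-{\rm Cov}_{\Lambda_o}(\sigma_o,E_{\Lambda_j}\sigma_j)\le-2E_{\Lambda_o}[D_o\nabla_oE_{\Lambda_j}\sigma_j].$$

The inequality follows by conditioning on all spins except $\sigma_o$ and using the FKG inequality. Hence $V(0)\ge0$ implies

$$\sum_{j\ne o}\langle\nabla_oE_{\Lambda_j}\sigma_j\mid o,j\in U\rangle\le C/p,$$

uniformly in $R$. When $o$ is within distance $R$ of $j$, this gradient is at least twice the covariance of $\sigma_o,\sigma_j$ under $E_{\Lambda_j\cup\{o\}}$. The set $U\setminus\{o,j\}$ is independent of whether $o,j$ belong to $U$, and ${\rm Cov}^p(\sigma_o,\sigma_j)$ vanishes if either does. Fatou's lemma completes the proof. ∎

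### 4.2. Effective fields

For a directed edge $e=(i,j)$, let $\bar e=(j,i)$. We write $e'\to e$ if $e'=(k,i)$ with $k\ne j$. Repeating this step $n$ times gives the edges at *depth $n$ behind $e$*.

Let $H^R_e(\sigma)$ be the cavity field at $i$ in the absence of $j$, with the spins at distance $R$ from $i$ fixed to their values in $\sigma$. These are increasing local functions, uniformly bounded. The pair $H^R_e,H^R_{\bar e}$ parametrizes the law of $(\sigma_i,\sigma_j)$ given the distant spins. By backward martingale convergence $H_e^R\to H_e$ almost surely, and

$$H_e=\beta\theta+\sum_{e'\to e}F(H_{e'}).\tag{7}$$

Conditional on the tail $\sigma$-field, the spins form the Markov chain with these fields. Their standard deviations $d_i$ and neighbour correlation coefficients $\rho_e$ satisfy

$$d_i^{-1}=\cosh\Big(\beta\theta+\sum_{k\sim i}F(H_{(k,i)})\Big),\qquad \rho_e=\rho_{\bar e}=\sqrt{F'(H_e)F'(H_{\bar e})},\tag{8}$$

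and $F'(H_e)\,d_j=\rho_ed_i$. Both $d_i$ and $\rho_e$ are bounded below, and $\rho_e\le\tau$. We define

$$(B\phi)_e=\rho_e\sum_{e'\to e}\phi_{e'}.$$

From now on $\delta$ is a small number and $L=\log(1/\delta)$. Constants $C$ never depend on $\delta$.

**Lemma 4.** *For every $\lambda>1$ and small $\delta$ there is a positive equivariant $\phi_e(\sigma,\xi)$ such that*

$${\rm Prob}\big[(B\phi)_e>\lambda\phi_e\ \text{ or }\ |\log\phi_e|>CL\big]\le\delta^2.\tag{9}$$

*Proof.* Define $\rho^p$ and $B^p$ using the conditioning of Lemma 3, with $\rho_e^p=0$ if $e$ touches $U$. Correlation coefficients of a binary Markov chain multiply along paths. Lemma 3 thus shows that $\phi=\sum_{n\ge0}(B^p)^n1$ is almost surely finite. It satisfies $B^p\phi\le\phi$. Rescale it to have median one.

As $p\to0$, any fixed ball is free of pins with probability tending to one. The conditioning then lies between the tail and the exterior of that ball. Hence $\rho^p_e\to\rho_e$ in probability, and $B\phi\le\lambda\phi$ with probability $1-o(1)$.

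Likewise $\phi_e\ge C^{-n}\phi_{e'}$ with probability $1-o(1)$, for any fixed $e'$ at depth $n$ behind $e$. So the events $\{\phi_{e'}\ge1\}$ and $\{\phi_e<C^{-n}\}$ are asymptotically disjoint, as are $\{\phi_{e'}>C^n\}$ and $\{\phi_e\le1\}$. The second bound in (2) gives

$${\rm Prob}[\,|\log\phi_e|>n\log C\,]\le C'(n+1)(c-1)^{-n/2}+o(1).$$

Choose $n$ to be a large multiple of $L$, and then $p$ small. ∎

### 4.3. Two properties of sparse perturbations

Put $r=\lfloor L^{1/3}\rfloor$ and $K=L^4$. We call an edge $e$ *remote* from a set of edges if that set contains no edge at depth $0,\dots,r$ behind $e$.

The first lemma, proved in Appendix A, says that a sparse disturbance must receive input from far away.

**Lemma 5.** *Given $M,\eta>0$ there are $r_0,\eta'>0$ with the following property. Let $y_e\in[0,M]$ and an edge set $\mathcal C$ be jointly a factor of i.i.d., and put $\mathcal T=\{e:y_e>\eta\}$. Suppose that $\delta={\rm Prob}[e\in\mathcal T]$ is positive and sufficiently small, and that*

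$$\Big\langle\Big(y_e-\tau\sum_{e'\to e}y_{e'}\Big)_+\Big\rangle\le\delta^2,\qquad{\rm Prob}[e\in\mathcal C]\le\delta/L.$$

*Then, with probability at least $\delta/L$, a given edge $e$ has $y_e\ge\eta'$, lies within distance $r_0$ of $\mathcal T$, and is remote from $\mathcal T\cup\mathcal C$.*

The second, proved in Appendix B, says that a sparse source rarely produces a large linear response.

**Lemma 6.** *Let $\rho_e=\rho_{\bar e}\in[C^{-1},\tau]$, $\phi_e>0$ and $f_e\in[0,2]$ be jointly invariant. Suppose that $\langle f_e\rangle\le C\delta L$, and that (9) holds for a fixed $\lambda>1$ with right-hand side $2\delta^2$. Then the least non-negative solution of*

$$\omega=\min(K,\ f+\lambda^{-2}B\omega)\tag{10}$$

*satisfies ${\rm Prob}[\omega_e=K]\le C'\delta/L^2$ for small $\delta$.*

### 4.4. Proof of Theorem 2

Suppose that $H_e$ is not almost surely constant. Fix $\lambda>1$ with $\vartheta^2:=\lambda^5\tau<1$. Fix $\eta>0$ so small that $e^{4\eta}\le\lambda$, and that two independent copies of $H_e$ differ by more than $2\eta$ with positive probability. We derive a contradiction for small $\delta$.

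**Approximation.** Apply Lemma 4 with $\lambda^{1/2}$. Replace $\phi$ by a local approximation and $H$ by $H^R$ with $R$ large. Then replace $\mu$ by a sufficiently close law from the definition of accessibility. We keep the same symbols, and define $d,\rho$ by (8). Now $H_e$ and $u_e=F(H_e)$ are increasing functions of finitely many fair bits $\zeta_n=\pm1$. We can arrange that:

- inequality (9) holds with right-hand side $2\delta^2$;
- the error $z_e=H_e-\beta\theta-\sum_{e'\to e}u_{e'}$ has $\langle z_e^2\rangle\le\delta^6$;
- an edge $e=(i,j)$ is *bad*, meaning $F'(H_e)d_j>\lambda^{1/2}\rho_ed_i$, with probability at most $\delta^2$.

**Three replicas.** Start from bits $\zeta^0$, and select each bit independently with probability $\alpha$. Resample the selected bits twice, independently, to obtain $\zeta^1,\zeta^2$. The three replicas are exchangeable. Put

$$y_e=\max_{a,b}|H^a_e-H^b_e|,\qquad\mathcal T=\{e:y_e>\eta\}.$$

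The replicas coincide at $\alpha=0$ and are independent at $\alpha=1$. By continuity we can choose $\alpha$ such that ${\rm Prob}[e\in\mathcal T]=\delta$. Since $F'\le\tau$, the family $y$ satisfies the hypothesis of Lemma 5.

Give the bit indices independent uniform ranks in $[0,1]$. Let $\mathcal G$ be generated by $\zeta^0$, $\xi$, the selection and the ranks. Let $\mathcal F_n$ contain in addition both $\zeta^1_{n'}$ and $\zeta^2_{n'}$ for all $n'$ of lower rank than $n$. From here on, $B,\rho,d,\phi$ and badness refer to replica 0, so they are $\mathcal G$-measurable.

Define $a_n(Y)=\langle Y\zeta^1_n\mid\mathcal F_n\rangle$ for selected $n$, and $a_n(Y)=0$ otherwise. If $Y$ depends only on $\mathcal G$ and finitely many bits of $\zeta^1$, its martingale expansion is

$$Y=\langle Y\mid\mathcal G\rangle+\sum_n\zeta^1_na_n(Y).\tag{11}$$

If $Y$ is also increasing in $\zeta^1$, then $a_n(Y)\ge0$.

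**Weights.** Let $\mathcal N_e$ be the event that $e$ lies within distance $r_0$ of $\mathcal T$, ignoring orientations. Put

$$f_{n,e}=\delta+{\rm Prob}[\mathcal N_e\mid\mathcal F_n].$$

For any $Y$ with $|Y|\le1_{\mathcal N_e}$ we have

$$\Big\langle\sum_na_n(Y)^2/f_{n,e}\Big\rangle\le C\delta L.\tag{12}$$

It suffices to check this for $Y\ge0$. Revealing $\zeta_n^1$ moves $x=\langle Y\mid\mathcal F_n\rangle\le f_{n,e}$ to $x\pm a_n(Y)$. This raises the mean of $x\log x$ by at least $a_n(Y)^2/2x$. The total rise is at most $-\langle Y\rangle\log\langle Y\rangle$, and $\langle Y\rangle\le C\delta$.

Let $\omega_n$ be the least solution of (10) with source $f_n$. It is $\mathcal F_n$-measurable, and $f_n\le\omega_n\le K$. We call $e$ *capped at $n$* if $\omega_{n,e}=K$. Let $\mathcal C$ contain all edges which are bad or capped at some $n$, together with their reverses. Doob's inequality gives $\langle\sup_nf_{n,e}\rangle\le C\delta L$. Lemma 6, applied to this larger source, yields

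$${\rm Prob}[e\in\mathcal C]\le C\delta/L^2.\tag{13}$$

**A lower bound.** Apply Lemma 5 to the union of the versions of $\mathcal C$ obtained by permuting replicas. By exchangeability, the event

$$\mathcal E_e=\mathcal N_e\cap\{|H^1_e-H^2_e|\ge\eta'\}\cap\{e\text{ is remote from }\mathcal T\cup\mathcal C\}$$

has probability at least $\delta/3L$. Put $b_e=1_{\mathcal E_e}\,{\rm sgn}(H^1_e-H_e^2)$. This is antisymmetric in replicas 1 and 2, so $\langle b_e\mid\mathcal G\rangle=0$.

Let $F_e(x)$ be $F$ evaluated at the point of $[H^0_e-\eta,H^0_e+\eta]$ nearest to $x$. Start from $u^1$ and apply $r$ times the map

$$u_e\mapsto F_e\Big(\beta\theta+\sum_{e'\to e}u_{e'}\Big).$$

Call the result $\tilde u$. On $\mathcal E_e$, we have $u^1_{e'}=F_{e'}(H^1_{e'})$ for all $e'$ up to depth $r$ behind $e$. So $|\tilde u_e-u^1_e|$ is at most the sum of $|z^1|$ over these edges, whose mean is $O(c^r\delta^3)$. Therefore

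$$\langle b_e\tilde u_e\rangle\ge\tfrac12\langle b_e(u^1_e-u^2_e)\rangle-\delta^2\ge\frac\delta{CL}.\tag{14}$$

**The response to one bit.** Fix $n$, drop it from the weights, and put $x_e=d_j\,a_n(u^1_e)\ge0$ for $e=(i,j)$. This vector has finite support, which is the essential use of accessibility.

Since $|(\log F')'|\le2$, the slope of $F_e$ is at most $\lambda^{1/2}F'(H_e^0)$. Hence, for $Y$ increasing as in (11),

$$0\le a_n(F_e(Y))\le\lambda^{1/2}F'(H^0_e)\,a_n(Y).\tag{15}$$

The remainder $v_e=u^1_e-F_e(H_e^1)$ is bounded and vanishes off $\mathcal T$.

Call an edge *inward* if it points towards the site carrying bit $n$, and *outward* otherwise. An outward edge has at most one outward predecessor, its *parent*. We call $e$ *stopped* if it is inward and capped, or if it is outward and the reverse of its parent is capped. Let $B^\circ$ be $B$ with the rows of stopped edges set to zero. Then (15) gives

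$$x\le\lambda B^\circ x+S,\qquad S_e=C\big(|a_n(z^1_e)|+|a_n(v_e)|+1_{e\text{ bad or stopped}}\,a_n(u^1_e)\big).\tag{16}$$

We claim that $\lambda B^\circ$ has norm at most $\vartheta$ for

$$\|x\|_n^2=\sum_{e\text{ inward}}\frac{x_e^2}{\omega_e}+\frac1{C_1K^2}\sum_{e\text{ outward}}\frac{\omega_{\bar e}\,x_e^2}{\rho_e^2},$$

if the constant $C_1$ is large enough.

For an unstopped inward edge, all predecessors are inward and $(B\omega)_e\le\lambda^2\omega_e$. By Cauchy–Schwarz,

$$\frac{(\lambda Bx)_e^2}{\omega_e}\le\lambda^4\tau\sum_{e'\to e}\frac{x_{e'}^2}{\omega_{e'}}.$$

Each inward edge has at most one inward successor. The inward sum is therefore multiplied by at most $\lambda^4\tau$.

For an outward edge with parent $e_*$ we use

$$\frac{(\lambda Bx)_e^2}{\rho_e^2}\le\lambda^3x_{e_*}^2+C\sum_{e'\to e,\ e'\text{ inward}}x_{e'}^2,$$

omitting the first term if there is no parent. If $\bar e_*$ is not capped, then

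$$\sum_{e:\,e_*\to e}\omega_{\bar e}\le\lambda^2\omega_{\bar e_*}/\rho_{e_*}\le\lambda^2\tau\,\omega_{\bar e_*}/\rho_{e_*}^2.$$

The parents thus contribute at most $\lambda^5\tau$ times the outward part of the norm. Since $\omega\le K$, the inward predecessors contribute at most $C/C_1$ times the inward part. Taking $C/C_1\le(\lambda^5-\lambda^4)\tau$ proves the claim.

As $\|x\|_n$ is finite, (16) now gives $\|x\|_n\le\|S\|_n/(1-\vartheta)$. Using $f_e=f_{\bar e}\le\min(2,\omega_{\bar e})$, we find that $X_n=(\lambda B^\circ)^rx$ satisfies

$$\sum_ef_{n,e}X_{n,e}^2\le CK^2\vartheta^{2r}\|S\|_n^2.\tag{17}$$

**An upper bound.** Sum (17) over the bits at one site, average, and use mass transport to obtain sums over all bits at a fixed edge. The coefficient of an edge in $\|\cdot\|_n^2$ is at most $C/f_{n,e}\le C/\delta$, and at most $C$ if the edge is stopped. The four parts of $S$ then contribute as follows:

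- The errors $z^1$ give at most $C\delta^5$, by (11).
- The remainders $v$ give at most $C\delta L$, by (12).
- The bad edges give at most $C\delta$, since badness is $\mathcal G$-measurable.
- The stopped edges give at most $C\delta$. Indeed, being stopped at $n$ is $\mathcal F_n$-measurable. From the first relevant bit at which $e$ is stopped, the remaining conditional variance of $u^1_e$ is bounded. By (13), $e$ is ever stopped with probability at most $C\delta$.

Consequently $\langle\sum_nf_{n,e}X_{n,e}^2\rangle\le CK^2\vartheta^{2r}\delta L$.

Suppose that some edge up to depth $r$ behind $e$, or its reverse, is bad or capped at $n$. This event belongs to $\mathcal F_n$ and forces $b_e=0$, so on it $a_n(b_e)=0$. Off this event, $r$ applications of (15) give $0\le a_n(\tilde u_e)\le CX_{n,e}$. Using (11), (12) and Cauchy–Schwarz, we conclude that

$$\langle b_e\tilde u_e\rangle=\Big\langle\sum_na_n(b_e)\,a_n(\tilde u_e)\Big\rangle\le CK\vartheta^r\delta L.$$

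Together with (14) this says $1\le CL^6\vartheta^{\lfloor L^{1/3}\rfloor}$, which is false for small $\delta$.

**The constant field.** Hence $H_e$ equals a constant $H$. By (7) it solves (1), and $\mu$ is the corresponding Markov chain, with $\rho=F'(H)$.

Apply Lemma 4 once more, with any $\lambda>1$, and let $\chi_e$ be $\log\phi_e$ truncated at $\pm CL$. Outside an event of probability $C\delta^2$, the arithmetic–geometric mean inequality gives

$$\chi_e\ge\log\frac{(c-1)\rho}{\lambda}+\frac1{c-1}\sum_{e'\to e}\chi_{e'}.$$

Average, and let $\delta\to0$ and $\lambda\to1$. This gives $(c-1)F'(H)\le1$, which excludes $H^*$. ∎

## 5. The long-time solution

To pass from one limit point to convergence we need one more fact.

**Lemma 7.** *The states $\mu^\pm$ are isolated among accessible Gibbs states.*

*Proof.* We treat $\mu^+$. Every Gibbs state has $H_e\le H^+$, and the magnetization is strictly increasing in the fields. So $H_e\to H^+$ in probability as $\mu\to\mu^+$.

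Choose $\eta>0$ with $H^+-2\eta>H^*$, and put $y_e=(H^+-\eta-H_e)_+$. The right-hand side of (1) exceeds $H$ on $(H^*,H^+)$, so (7) gives $y_e\le\tau\sum_{e'\to e}y_{e'}$. Iterating (1) from $H^+-2\eta$ leads to $H^+$. Thus, for large $r$, an edge remote from $\mathcal T=\{y>\eta\}$ has $y_e=0$.

If $\mathcal T$ had small positive density, this would contradict Lemma 5, applied with $\mathcal C=\emptyset$ to sufficiently close factor of i.i.d. approximations. So for $\mu$ near $\mu^+$ we have $H_e\ge H^+-2\eta$ everywhere. Iteration gives $H_e=H^+$. ∎

*Proof of Theorem 1.* The derivative $\partial m(t)/\partial m_0$ is non-negative, and its integral over $m_0\in[-1,1]$ is at most 2. By Fatou's lemma, its lower limit as $t\to\infty$ is finite for almost every $m_0$.

For such $m_0$, Proposition 1 provides a stable state in $\Omega$. By Theorem 2 this is $\mu^+$ or $\mu^-$. Since $\Omega$ is connected, Lemma 7 shows that it is the only limit point.

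By monotonicity and comparison with $m_0=1$, convergence to $\mu^+$ from one value of $m_0$ implies it from all larger values. Likewise, convergence to $\mu^-$ passes to all smaller values. These two intervals cover almost all of $[-1,1]$, so they meet at a single threshold $m_c$. For $\theta=0$, spin reversal gives $m_c=0$. ∎

Convergence also holds in probability over the initial configuration. For increasing local $f$ we have $P_tf(\sigma)\le P_tf(+)$, and for $m_0>m_c$ both means tend to $\mu^+(f)$. Hence $P_tf\to\mu^+(f)$ in $L^1$ of the initial law. Every local function is a difference of increasing ones.

On regular random graphs, take $\theta=0$ and $m_0>0$. Theorem 1 and local convergence show that, with high probability, the empirical magnetization comes arbitrarily close to its RS value in a time independent of $N$.

This can be combined with Theorem 1 of [8]. That result gives, for $c\ge7$, constants $\varepsilon_0<1$ and $\beta_0$ with the following property. For $\beta>\beta_0$ and fixed $\varepsilon>\varepsilon_0$, with high probability over the graph, the dynamics from any configuration of magnetization at least $\varepsilon$ comes within total variation distance $N^{-10}$ of the Gibbs measure conditioned on non-negative magnetization, in time $O(\log N)$. For $c\ge7$ and sufficiently large $\beta$, we conclude that this distance is $o(1)$ after time $O(\log N)$ from independent spins with *any* fixed $m_0>0$.

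## 6. Discussion

For sequential dynamics on regular trees, we have shown that in the coexistence region the RS equilibrium theory describes the long-time limit for every initial magnetization except possibly one. Glassy states may delay ordering, but at positive temperature they do not attract an interval of initial magnetizations. At the threshold point $\theta=m_0=0$, with $T<T_c$, symmetry excludes $\mu^\pm$ as limit points. Theorem 2 and Proposition 1 then show that the response to an initial bias grows exponentially.

Several questions remain. The compactness argument gives no bound on the ordering time, and we have not obtained the almost sure, stretched-exponential convergence which [7] proves in its range. For parallel updates we lack a counterpart of the operator (3) that is both positive and symmetric. For Poissonian connectivity, the bounded effective fields and the correlation bounds (2) would need replacing. Without symmetric connectivity, detailed balance is lost and a different approach seems to be needed.

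## Appendix A. Proof of Lemma 5

Choose $r_0$ with $\tau^{r_0}M\le\eta/3$, and put $\eta'=\eta/(3c^{r_0+1})$. Call $e$ *exceptional* if the inequality $y_{e'}\le\tau\sum_{e''\to e'}y_{e''}+\eta'$ fails for some $e'$ at depth less than $r_0$ behind $e$. Exceptional edges have density $O(\delta^2)$.

For non-exceptional $e\in\mathcal T$, iteration gives

$$\eta<\tau^{r_0}\sum_{e'\text{ at depth }r_0}y_{e'}+\eta/3.$$

Hence at least two edges at depth $r_0$ have $y\ge\eta'$. Choose two. If a chosen edge is remote from $\mathcal T\cup\mathcal C$, call it a *target*. Otherwise continue backwards from it, for at most $r$ steps, to an edge of $\mathcal T\cup\mathcal C$. We obtain two backward *routes* from $e$, which separate at a *fork* within $r_0$ steps. It suffices to bound the density of targets from below.

Approximate all these sets by finite-range factors, and realize them on a regular random graph with $N\to\infty$ sites. Edges where the construction fails are declared exceptional. Their density can be made arbitrarily small. The union of the routes has at most $Cr\delta N$ sites.

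In the configuration model, the expected number of sets of $k$ sites spanning at least $(1+a)k$ edges is at most $[C(k/N)^a]^k$, for small $k/N$ and $a\le1$. Take $a=C'/L$ with $C'$ large. With high probability no such set has $k\le Cr\delta N$. Moreover, short cycles are rare, so any family of disjoint cycles has $o(N)$ members. The union of the routes therefore becomes a forest after deleting at most $Cr\delta N/L$ edges.

Call these deleted edges, the targets, the exceptional edges and the edges of $\mathcal C$ *seeds*, and let their number be $n_s$. Delete all seeds and call their endpoints *terminals*. Let $\mathcal H$ be the union of the paths between terminals in the remaining forest. Call a site *special* if it is a terminal or has degree at least three in $\mathcal H$. All leaves of $\mathcal H$ are terminals, so $\mathcal H$ consists of $O(n_s)$ unbranched segments between special sites.

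Concatenating routes gives a non-backtracking walk, which in a finite forest must reach a terminal. Consider $e\in\mathcal T$ with no terminal within distance $r_0+1$. Its fork reaches terminals in two different directions, so it lies in $\mathcal H$.

Follow one of its routes. Within $r+2r_0$ steps we meet either a terminal or the fork of the next edge of $\mathcal T$. That second fork reaches terminals in three directions: along its own two routes, and back through the first fork. It is therefore special.

Thus the fork of $e$ is within $r+2r_0$ steps, along $\mathcal H$, of a special site. There are $O(rn_s)$ such sites, and each is the fork of boundedly many edges. It follows that

$$\delta\le Cr\big[\text{density of targets}+\delta^2+r\delta/L\big].$$

Since $r^2/L\to0$, the density of targets is at least $\delta/(Cr)\ge\delta/L$ for small $\delta$. ∎

## Appendix B. Proof of Lemma 6

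Call $e$ *secondary* if another edge entering the same site has a value of $\phi$ at least as large. Such an edge has $\phi_{\bar e}\ge\phi_e/C$, unless the event in (9) occurs at $\bar e$.

Suppose that $\omega_e=K$. Choose $r_1$ with $\tau^{r_1}\le1/3$, and follow predecessors of largest $\phi$ for $r_1$ steps. Equation (10) gives

$$K\le2r_1+K/3+\sum\omega_{e'},$$

where the sum runs over the other predecessors met on the way. These are all secondary. For large $K$, one of them has $\omega_{e'}\ge aK$, where $a=1/(3cr_1)$. It suffices to bound the probability that an edge is secondary and has $\omega\ge aK$.

Fix a level $A>0$ and put

$$x_e=\Big(\omega_e-\frac{aK}{4A}\phi_e\Big)_+,\qquad\psi_e=\min(\phi_e,C_2A).$$

Then $x$ is supported on $\mathcal S=\{\phi<4A/a\}$. Outside a local event of probability $C\delta^2$, and for $C_2$ large, we have

$$x_e\le f_e+\lambda^{-2}(Bx)_e,\qquad \rho_e\sum_{e'\in\mathcal S:\,e\to e'}\psi_{\bar e'}\le\lambda\psi_{\bar e}.\tag{B.1}$$

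The first inequality follows from (10) and $B\phi\le\lambda\phi$. In the second, the left-hand side is at most $(B\phi)_{\bar e}\le\lambda\phi_{\bar e}$, so we need only bound it by $C_2A$. This is immediate if the sum has at most one term. If it has two or more, then every edge entering the head of $e$ precedes an edge of $\mathcal S$. All those edges then have $\phi\le CA$, and the bound follows for large $C_2$.

Let $I=\langle x_e\psi_{\bar e}/\rho_e\rangle$, which is finite. Insert the first inequality of (B.1), use mass transport, and apply the second. This gives

$$I\le CA\delta L+\lambda^{-1}I+CAK\delta^2,$$

so that $I\le CA\delta L$. On the other hand, the event

$$\omega_e\ge aK,\qquad A\le\phi_e<2A,\qquad\phi_{\bar e}\ge\phi_e/C$$

implies $x_e\psi_{\bar e}\ge AK/C$. Its probability is therefore at most $C\delta L/K$. By (9), $O(L)$ dyadic levels $A$ cover all but probability $O(\delta^2)$. Summing over them gives $C\delta L^2/K+C\delta^2\le C'\delta/L^2$. ∎
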